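# How Much Does Permutation Invariance Save? Minimax Bounds for Resource Allocation among Independent Entities

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation invariance has been proposed as a source of large, possibly exponential, gains in sample efficiency for reinforcement learning in resource allocation. We determine its worst-case value in a tabular model. There are $m\ge8$ entities, each with $S\ge16$ states and $2\le A\le S$ allocation levels, which evolve independently given their allocations. The reward is known, one entity can change it by at most $L\in[1/m,1]$, and transitions come from a generative model. For an intermediate budget, effective horizon $H\ge\log_2S$ and small enough $\varepsilon$, we prove that the minimax number of entity transitions needed for an $\varepsilon$-optimal policy is

$$\Theta\!\left(\frac{SAH^3}{\varepsilon^2}\cdot\min\{m,L^2m^2\}\cdot\min\{m,S\}\log\Big(2+\frac Sm\Big)\right).$$

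Without invariance, the last factor becomes $m\log S$. In this regime, identical entities are therefore only a constant factor easier than unrelated ones once $S\ge m^2$, and recombining the records of $M$ entities into $\binom Mm$ tasks gains at most $O(M/m)$. For additive rewards with several capacity constraints, $m\le A\le S$ and small $\varepsilon$, we show that invariance saves at most a factor $O(\log S)$.

## 1 Introduction

A learner that divides a resource among many similar entities seems well placed to learn quickly, since what it observes about one entity applies to the others. Cai, Lim and Wynter [4] turn this observation into a multi-task method. They treat each $m$-subset of a universe of $M$ entities as a task and train one permutation invariant policy on all the tasks. With $N$ samples per task and $T$ tasks, their error bound has a statistical term $O(1/\sqrt{NT})$. Since $T=\binom Mm$, their Corollary 2 suggests a gain exponential in $m$, provided that correlation between tasks can be neglected.

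We ask how far any method can take this idea. We work in the case that [4] singles out as permutation invariant, where the transition kernel factors into independent and identical entity kernels. All tasks are then the same MDP, so sharing data causes no bias.

The natural guess for this case is a gain of $m$, because there is one kernel to learn instead of $m$. We show that this guess is too optimistic. With a generative model, a known reward and high accuracy, and under the conditions on budget and horizon in Assumption 1, the minimax gain is of order

$$\max\Big\{1,\frac mS\Big\}\cdot\frac{\log S}{\log(2+S/m)},$$

where $S$ is the number of states of an entity. This is a constant when $S\ge m^2$.

The reason is as follows. To control one entity, it suffices to know the mean of one value function under each next-state distribution. When there are many entities, the value of a state to one of them depends on where the others are, and the policy decides where to put them. The shared kernel must then be learned in about $\min\{m,S\}$ directions for each state and action. This can cancel the whole benefit of pooling.

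We make four contributions, all for independent tabular entities with a known reward: (1) we prove lower bounds with and without invariance, valid for adaptive learners and history-dependent policies; (2) we match them up to universal constants at high accuracy, using an Efron–Stein type bound for controlled systems; (3) we deduce the gain above, and show that recombining entities into tasks can contribute at most $O(M/m)$ in place of $T$; and (4) we show that the gain can be at most logarithmic even for additive rewards, if there are several resources.

## 2 Related work

For an unstructured discounted MDP, Azar, Munos and Kappen [2] identified the cubic dependence on the horizon. Sidford et al. [11] attained it for policy learning by variance reduction, and Zurek and Chen [15] recently obtained the sharp logarithmic factor. Applied to $m$ entities, these bounds scale with the number of joint states. Mazouz et al. [9] replace the size of a symmetric MDP by the size of its quotient, which here still has $\binom{m+S-1}{m}$ states. In kernel regression, Tahmasebi and Jegelka [12] show that permutation invariance effectively multiplies the sample size by $m!$. These results do not use independence between entities. We measure what symmetry adds once independence is used.

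The closest bounds concern factored and weakly coupled MDPs. Following Kearns and Koller [7], Lu et al. [8] give generative-model bounds in terms of factor sizes, for rewards that decompose into local terms. Wu et al. [14] give polynomial upper bounds for average-reward weakly coupled MDPs under mixing assumptions. To our knowledge, no earlier work determines the minimax dependence on the number of entities that share a kernel.

Several of our ingredients are borrowed. The slowly exiting state in our constructions comes from [2]. Forcing a learner to estimate a distribution in many directions is the idea behind the reward-free lower bound of Jin et al. [6]. There the directions come from a family of rewards, whereas we have one known reward and the other entities supply them. Our algorithm uses the recentring of [11], the periodic policies of Scherrer and Lesner [10] and the blocking of Hoeffding [5]. The testing argument is Assouad's method [13].

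## 3 Preliminaries

Entity $i\in[m]$ has a state $x_i\in[S]$ and receives an action $a_i\in\{0,\dots,A-1\}$, where $2\le A\le S$. The joint state lies in $\mathcal X=[S]^m$. The joint action lies in a nonempty set $\mathcal A$ that is closed under permutations and does not depend on the state. The main example is the budget set

$$\mathcal A_B=\Big\{a:\sum_ia_i=B\Big\},$$

in which entity $i$ receives the share $a_i/B$. The transition kernel is

$$P(y\mid x,a)=\prod_{i=1}^mp_i(y_i\mid x_i,a_i).$$

The reward $R(x,a)$ lies in $[0,1]$. Changing the state and action of one entity changes it by at most $L\in[1/m,1]$. Thus $L=1$ allows every bounded reward, while $L=1/m$ includes averages of entity rewards. We write

$$\kappa=\min\{1,mL^2\},$$

and note that $\kappa\ge L$.

The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. Their values are $V^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^tR(x_t,a_t)$, and $V^*$ is the optimal value.

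For $V:\mathcal X\to\mathbb R$, let $PV$, $\operatorname{Var}(V)$ and $\operatorname{sd}(V)$ be its mean, variance and standard deviation under $P(\cdot\mid x,a)$, viewed as functions of $(x,a)$. Let $\operatorname{sp}(V)=\max V-\min V$. We write $\langle u,v\rangle$ for the *average* of the coordinatewise products of two vectors. The letters $c,C$ and all asymptotic notation refer to positive universal constants.

The learner knows $R$, $\mathcal A$ and $\gamma$. A *query* $(i,s,a)$ returns an independent draw from $p_i(\cdot\mid s,a)$. After at most $n$ adaptively chosen queries, the learner outputs a policy $\hat\pi$.

## 4 Theoretical Results

We compare two classes of problems with the same $m,S,A,L,\gamma$ and $\mathcal A$.

**Definition 1 (General and Invariant Classes).** The *general* class contains all the MDPs of Section 3. The *invariant* class contains those in which $p_1=\dots=p_m$ and $R$ is unchanged by permuting the entities. Let $n_{\rm gen}(\varepsilon)$ and $n_{\rm inv}(\varepsilon)$ be the least $n$ for which some learner achieves $\|V^*-V^{\hat\pi}\|_\infty\le\varepsilon$ with probability at least $3/4$ on every MDP in the respective class.

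Each class has an effective dimension:

$$D_{\rm gen}=m\log S,\qquad D_{\rm inv}=\min\{m,S\}\log(2+S/m).$$

In statements that cover both classes, $D$ denotes the corresponding one.

**Assumption 1.** We have $m\ge8$, $S\ge16$ and $H\ge\log_2S$. Every assignment of actions to at most $m/4$ entities extends to a member of $\mathcal A$.

The last condition holds for $\mathcal A_B$ whenever $B$ is an integer with $\frac14m(A-1)\le B\le\frac34m(A-1)$.

**Theorem 1 (Lower Bound).** *Let Assumption 1 hold and $0<\varepsilon\le10^{-6}H$. For either class there are a reward $R$ and a start distribution $\sigma$, both known to the learner, with the following property. A learner that achieves*

$$\mathbb E_{x\sim\sigma}\big[V^*(x)-V^{\hat\pi}(x)\big]\le\varepsilon\tag{1}$$

*with probability at least $3/4$ on every MDP of the class with reward $R$ must have*

$$n\ge c\,SA\,mD\,\frac{\kappa H^3}{\varepsilon^2}.$$

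All proofs not given here are in the Appendix. The left side of (1) is at most the error $\|V^*-V^{\hat\pi}\|_\sigma$ in the $L_2(\sigma)$ norm used in [4], which is at most the supremum norm error. So the bound applies to all three criteria.

One can embed unrelated entities in the invariant class by giving each a private block of $S/m$ states. For $S\gg m$, that reduction falls short of Theorem 1 by a factor $m$.

**Theorem 2 (Upper Bound).** *Let $0<\varepsilon\le1$. For either class, without Assumption 1, Algorithm 1 achieves $\|V^*-V^{\hat\pi}\|_\infty\le\varepsilon$ with probability at least $3/4$ using*

$$n\le C\,SA\,mD\left[\frac{\kappa H^3}{\varepsilon^2}+\frac{\kappa H^2}{L\varepsilon}+H^3\log^2\frac H\varepsilon\right]$$

*queries.*

Both theorems apply, and the first term in the bracket dominates, when

$$\varepsilon\le\min\{1,\;HL,\;10^{-6}H\}\quad\text{and}\quad\varepsilon\log(H/\varepsilon)\le\sqrt\kappa.\tag{2}$$

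This gives our main conclusion.

**Corollary 1 (Gain from Permutation Invariance).** *Under Assumption 1 and (2), the sample complexity of either class is $\Theta(SA\,m\kappa D\,H^3/\varepsilon^2)$. Hence*

$$\frac{n_{\rm gen}(\varepsilon)}{n_{\rm inv}(\varepsilon)}=\Theta\!\left(\frac{m\log S}{\min\{m,S\}\log(2+S/m)}\right).$$

The gain is of order $m(\log S)/S$ for $S\le m$, and of order one for $S\ge m^2$. Its order does not depend on $L$, so restricting attention to smooth mean-field rewards does not restore it.

We now return to the multi-task setting. Suppose that $M\ge m$ independent identical entities are recorded for $N$ steps, with start states and actions chosen without prior knowledge of the kernel. A *recombination method* is any learner that uses only these records. It may form all $\binom Mm$ tasks, permute them and weight them in any way.

**Corollary 2 (Gain from Recombining Tasks).** *Let Assumption 1 and (2) hold, and require the guarantee of Definition 1 on the invariant class. Every recombination method needs $N\ge n_{\rm inv}/M$. A generative model for a single task of $m$ entities suffices with $O(n_{\rm inv}/m)$ joint transitions. The gain is therefore $O(M/m)$.*

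*Proof.* The records can be generated with $NM$ queries. Conversely, by Assumption 1, one joint transition answers $\lfloor m/4\rfloor$ freely chosen queries, and Algorithm 1 asks its queries in nonadaptive batches of size at least $m$. ∎

Corollary 2 of [4] assumes that the tasks are weakly correlated. Our corollary shows that, in the worst case, the correlation caused by overlap cannot be neglected even when the entities are independent.

The reward in Theorem 1 couples the entities. The next result shows that resource constraints alone can have nearly the same effect. A *capacity constraint* bounds the number of entities whose actions lie in a given subset.

**Theorem 3 (Additive Rewards).** *Let $8\le m\le A\le S$ and $0<\varepsilon\le10^{-6}H$. There are a set $\mathcal A$ defined by at most $A$ capacity constraints, a reward $R(x,a)=\frac1m\sum_ir_0(x_i,a_i)$ with $r_0\in\{0,1\}$, and a start distribution $\sigma$ with the following property. Achieving (1) with probability at least $3/4$ for every shared kernel requires*

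$$n\ge c\,mSAH^3/\varepsilon^2.$$

By Theorem 2 with $L=1/m$, under (2) the same problem with $m$ unrelated kernels needs only $O(mSAH^3\varepsilon^{-2}\log S)$ queries. Sharing the kernel thus saves at most a factor $O(\log S)$.

**Remark 1.** These are worst-case statements for independent entities, and particular instances may gain more. We do not settle the case of an additive reward with a single budget, or accuracies outside (2). Our algorithm plans over joint states, and we make no claim about its running time.

## 5 Attaining the Bound through Pooled Bellman Backups

The algorithm rests on two facts. The first gives the cost of one Bellman backup at all joint states and actions. It is the only place where the two classes differ.

**Lemma 1 (Pooled Backup).** *Let $0<\eta\le1$ and $0<\alpha<1$. Fix $V:\mathcal X\to\mathbb R$, symmetric in the invariant case. There is a procedure $\mathsf{Est}(V,\eta,\alpha)$ that makes at most $C\,SA\,m(D+\log(1/\alpha))/\eta^2$ nonadaptive queries and returns $W$ such that, with probability at least $1-\alpha$,*

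$$|W-PV|\le\eta\operatorname{sd}(V)+\eta^2\operatorname{sp}(V)\quad\text{at every }(x,a).$$

*In the invariant case $W$ is symmetric.*

The second fact bounds how these errors accumulate. If the entities were controlled separately, the Efron–Stein inequality would bound the variance of the return by $mL^2H^2$. An allocation policy, however, lets the noise of one entity change the actions of all the others. Near-optimality prevents this feedback from amplifying the noise.

**Lemma 2 (Variance under Feedback).** *For any policy $\pi$ and state $x$, put $\ell=V^*(x)-V^\pi(x)$. Then*

$$\mathbb E_x^\pi\sum_{t\ge0}\gamma^t\operatorname{Var}(V^*)(x_t,a_t)\le4\kappa H\,(H+\ell/L).$$

The algorithm halves its error in each epoch. Every call to $\mathsf{Est}$ uses fresh queries.

> **Algorithm 1: Recentred value iteration with pooled backups**
>
> Set $J=\lceil\log_2(H/\varepsilon)\rceil$, $K=\lceil5H\rceil$ and $\bar V=0$. For $j=1,\dots,J$:
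>
> 1. Set $\Delta=2^{1-j}H$ and $\eta^{-2}=10^6\big(\kappa H^3/\Delta^2+\kappa H^2/(L\Delta)+H^2\big)$.
> 2. Set $W=\mathsf{Est}(\bar V,\eta,2^{j-J}/16)$ and $V_0=\bar V$.
> 3. For $t=1,\dots,K$, set
> $$Q_t=R+\gamma W+\gamma\,\mathsf{Est}\Big(V_{t-1}-\bar V,\frac1{900H},\frac1{8JK}\Big),\qquad V_t=\max_{a\in\mathcal A}Q_t(\cdot,a),$$
> and let $\pi_t$ be uniform over the maximizers.
> 4. Replace $\bar V$ by $V_K$ clipped to $[0,H]$.
>
> Output the policy that repeats the sequence $\pi_K,\pi_{K-1},\dots,\pi_1$ of the last epoch.

In the invariant case all iterates are symmetric. Permuting the entities therefore permutes the distribution of the output policy's allocation in the same way.

## 6 Hard Instances

In both constructions, some entities, called *registers*, must commit to predictions. Other entities, called *probes*, then produce weakly biased signs. The return increases when predictions agree with signs.

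### 6.1 A single budget

Let $k=\lfloor m/8\rfloor$, so that $m/16\le k\le m/8$. Choose $h\ge1$ with $S/16<2^h\le S/8$, and put

$$A'=\min\{A,2^h\},\quad G=\min\{k,2^{h-1}\},\quad d=\lfloor\log_2(2^h/G)\rfloor,\quad r=\lfloor k/G\rfloor.$$

Then $1\le d\le h$, $G2^d\le2^h$, $2^hA'\ge cSA$ and $Gd\ge cD_{\rm inv}$.

**States.** An entity's state space contains:

- a complete binary tree of depth $h$, whose leaves are the *sources*;
- $G$ complete binary *register trees* of depth $d$, with absorbing leaves $(g,w)\in[G]\times\{\pm1\}^d$;
- absorbing *outcomes* $(g,b,\zeta)\in[G]\times[d]\times\{\pm1\}$;
- absorbing *markers*, one naming each source and one naming each action below $A'$.

These number at most $7\cdot2^h<S$. The remaining states are absorbing and are called idle.

**Transitions.** At an internal node of a tree, action $0$ moves left and every other action moves right. A *target* is a pair $z=(s,a)$ of a source and an action $a<A'$. Each target has an unknown vector $\theta_z\in\{\pm1\}^{G\times d}$.

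An entity at a source $s$ stays there with probability $\gamma$. Otherwise it exits to an outcome whose *label* $(g,b)$ is uniform. Under action $a<A'$, the sign $\zeta$ has mean $\delta\theta_{(s,a)}(g,b)$, where $\delta\le1/2$ is chosen later. Under other actions it has mean zero.

**Reward.** Let $I_g$ be the set of entities $i$ at outcomes $(g,b_i,\zeta_i)$, and let $I'_g$ be the set of entities $j$ at register leaves $(g,w_j)$. With $0/0=0$, define

$$Z(x)=\sum_{g=1}^G\frac1{|I_g|+|I'_g|}\sum_{i\in I_g}\sum_{j\in I'_g}\zeta_i\,w_j(b_i).$$

Let $F(x,a)$ count the pairs $(i,j)$ in which $i$ is at a source and $j$ is at a marker naming a source other than $x_i$ or an action other than $a_i$. Set

$$R(x,a)=\frac12+\frac14\sin(\lambda Z(x))-\frac{F(x,a)}{4m^2},\qquad\lambda=\frac1{20}\sqrt{\frac\kappa m}\le L.$$

This reward is symmetric and lies in $[0,1]$. The double sum in the $g$th term of $Z$ has magnitude at most $|I_g||I'_g|$. Hence adding one entity to $I_g$ or $I'_g$ changes that term by at most $1+\frac14$. Changing one entity therefore changes $Z$ by at most $3$ and $F$ by at most $m$. So it changes $R$ by at most $\frac34\lambda+\frac1{4m}\le L$.

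**Start.** The start state $x^z$ for the target $z=(s,a)$ has $k$ probes at the root of the first tree and $r$ registers at the root of each register tree. It has $k$ entities at the marker of $s$ and $k$ at the marker of $a$. All other entities are idle. The distribution $\sigma$ picks $z$ uniformly.

**The general class.** Take instead $G=k$, $d=h$ and $r=1$, so that $Gd\ge cD_{\rm gen}$. Remove $g$ from the states, which leaves one register tree and $2h$ outcomes. The state count is again at most $7\cdot2^h$.

Entity $g$ is now the probe of group $g$, and entity $k+g$ is its register. The kernel $p_g$ draws $b$ uniformly and gives the sign mean $\delta\theta_z(g,b)$. Kernels $p_i$ with $i>k$ give mean zero. The reward is as above, with $I_g$ restricted to entity $g$ and $I'_g$ to entity $k+g$.

### 6.2 Additive rewards

Let $k=\lfloor m/8\rfloor$, $S'=\lfloor S/8\rfloor$ and $A'=\lfloor A/8\rfloor$.

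**States and actions.** There are $S'$ sources, one entry state for each source, and $k$ roots. There are also $A'$ markers, $2k$ *demand states* $(g,\zeta)\in[k]\times\{\pm1\}$, and idle states that bring the total to $S$. Markers, demand states and idle states are absorbing.

The actions are $\mathsf{run}(a)$ and $\mathsf{hold}(a)$ for $a\in[A']$, and $\mathsf{serve}(g,\zeta)$ for each demand state. The remaining actions, of which there are at least two, are unconstrained.

**Constraints and reward.** Each serve action can be used by at most one entity. For each $a\in[A']$, at most $k$ entities can use actions from

$$\{\mathsf{hold}(a)\}\cup\{\mathsf{run}(a'):a'\ne a\}.$$

An entity earns $r_0=1$ for any run action at a source, for $\mathsf{hold}(a)$ at marker $a$, and for $\mathsf{serve}(g,\zeta)$ at $(g,\zeta)$. Otherwise it earns zero.

**Transitions and start.** An entry state leads to its source. Root $g$ leads to $(g,-1)$ under one designated unconstrained action, and to $(g,+1)$ under all other actions.

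An entity at source $s$ stays with probability $\gamma$, and otherwise exits to $(g,\zeta)$ with $g$ uniform. The sign has mean $\delta\theta_{(s,a)}(g)$ under $\mathsf{run}(a)$, where $\theta_{(s,a)}\in\{\pm1\}^k$, and mean zero under other actions.

For a target $z=(s,a)$, the state $x^z$ has $k$ probes at the entry state of $s$, $k$ entities at marker $a$, and one register at each root. The rest are idle. Again $\sigma$ picks $z$ uniformly.

## 7 Conclusions

For independent tabular entities with a known reward and a generative model, we have determined the sample complexity with and without permutation invariance, up to universal constants, under Assumption 1 and (2). Invariance reduces the number of unknown kernels from $m$ to one, but that kernel may have to be learned in about $\min\{m,S\}$ times as many directions. A worst-case guarantee of larger gains in this regime must use structure beyond symmetry and bounded influence.

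## Appendix

### A.1 A testing lemma

In each construction, let $\theta\in\{\pm1\}^{\mathcal I}$ collect all the unknown signs.

**Lemma 3.** *Let $0<\delta\le1/2$, and let $\hat w\in[-1,1]^{\mathcal I}$ be computed from at most $n$ adaptive queries. If $\langle\hat w,\theta\rangle\ge3/4$ with probability at least $3/4$ for every $\theta$, then $n\ge|\mathcal I|H/(24\delta^2)$.*

**Proof.** Let $\mathbb P_\theta$ be the law of the transcript and output, and let $\theta^\iota$ be $\theta$ with coordinate $\iota$ flipped.

A query exits a source with probability at most $1/H$. Given its label, the law of its sign depends on at most one coordinate. Flipping that coordinate gives a Kullback–Leibler divergence of $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$. So the divergences of any one query, summed over $\iota$, total at most $3\delta^2/H$. By the chain rule,

$$\sum_\iota\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^\iota})\le3n\delta^2/H.$$

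Draw $\theta$ uniformly. Pairing $\theta$ with $\theta^\iota$ gives $\mathbb E[\hat w_\iota\theta_\iota]\le\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^\iota})$. The inequalities of Pinsker and Jensen then give

$$\mathbb E\langle\hat w,\theta\rangle\le\sqrt{\frac{3n\delta^2}{2H|\mathcal I|}}.$$

By hypothesis, the left side is at least $\frac9{16}-\frac14>\frac14$. ∎

### A.2 Proof of Theorem 1

Use Section 6.1 with $\delta=1536\,\varepsilon/(\lambda kH)$. Since $k\ge m/16$, $\varepsilon\le10^{-6}H$ and $\lambda m\ge1/20$, we have

$$\lambda\delta m\le\frac1{40},\qquad\delta\le\frac12,\qquad\lambda^2(k+\delta^2k^2)\le\frac1{3000}.\tag{3}$$

Fix a target $z$ and any policy started at $x^z$. Up to time $h$, all transitions are deterministic and do not depend on $\theta$. By that time the registers have reached their leaves and the probes have just reached sources. Let $\bar w(g,b)$ be the average of $w_j(b)$ over the registers of group $g$.

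**(a) Leaving the target does not help.** Call a probe at a source *off target* if its state–action pair differs from $z$.

The laws of exit times and labels do not depend on the source or the action. Draw them in advance, together with an independent uniform variable for each probe. Generate the probe's sign $\zeta_i$ by thresholding this variable. Let $\zeta_i^*$ be the sign that the same variable gives under $z$, and let $Z_t^*$ be $Z(x_t)$ computed with these signs. The variables drawn in advance are independent of $\bar w$.

A policy that writes $\bar w$ and keeps every probe on target has value

$$\Phi_z(\bar w)=\frac H2+\frac14\sum_{t\ge0}\gamma^t\,\mathbb E[\sin(\lambda Z_t^*)\mid\bar w].$$

Suppose that a probe is off target at time $t$. It adds at least $k$ to $F$, which costs at least $\gamma^t/(64m)$. With conditional probability at most $\delta/H$, it exits at this step with $\zeta_i\ne\zeta_i^*$. Such an exit changes each later value of $Z$ by at most $2$, and each later reward by at most $\lambda/2$. The expected discounted benefit is thus at most

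$$\gamma^t\cdot\frac\delta H\cdot\frac{\lambda H}2\le\frac{\gamma^t}{80m}.$$

Summing over probes and times gives $V^\pi(x^z)\le\mathbb E\,\Phi_z(\bar w)$.

Only the actions of the at most $2k\le m/4$ probes and registers matter. By Assumption 1, it is feasible to write $\theta_z$ and stay on target. Hence $V^*(x^z)\ge\Phi_z(\theta_z)$.

**(b) The value is almost linear in $\bar w$.** Condition on $\bar w$, the exit times and the labels. Then $Z_t^*=\sum_ic_i\zeta_i^*$, where the sum is over the probes that have exited and

$$c_i=\frac r{r+|I_{g_i}|}\,\bar w(g_i,b_i)\in[-1,1].$$

The signs are independent, with means $\delta\theta_i$, where $\theta_i=\theta_z(g_i,b_i)$.

For $0\le u\le\delta$, let $f(u)$ be the mean of $\sin(\lambda\sum_ic_i\zeta_i^*)$ when the signs have means $u\theta_i$ instead. Then $f(0)=0$ by symmetry, and

$$f'(u)=\sum_i\theta_i\sin(\lambda c_i)\,\mathbb E\cos\Big(\lambda\sum_{j\ne i}c_j\zeta_j^*\Big).$$

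The inner sum has second moment at most $k+\delta^2k^2$. Using $1-\cos v\le v^2/2$, $|\sin v-v|\le|v|^3/6$ and (3), we obtain

$$\Big|f(\delta)-\lambda\delta\sum_ic_i\theta_i\Big|\le\delta k\lambda^3(k+\delta^2k^2)\le\frac{\lambda\delta k}{3000}.$$

Now average over the exit times and labels. A probe has exited by time $t\ge h$ with probability $q_t=1-\gamma^{t-h}$.

In the invariant construction, given that probe $i$ has exited, the law of $|I_{g_i}|$ does not depend on its label. Its mean is at most $1+k/G\le3r$. By Jensen's inequality, the conditional mean $\omega_t$ of $r/(r+|I_{g_i}|)$ is at least $1/4$. In the general construction this ratio is always $\omega_t=1/2$. In both cases,

$$\mathbb E\sum_ic_i\theta_i=kq_t\omega_t\langle\bar w,\theta_z\rangle.$$

Since $h\le H$, we have $\gamma^h\ge1/4$, so

$$\sum_{t\ge h}\gamma^tq_t=\frac{\gamma^{h+1}H}{1+\gamma}\ge\frac H{12}.$$

Define $\Gamma=\frac14\lambda\delta k\sum_{t\ge h}\gamma^tq_t\omega_t$, which does not depend on $z$, $\theta$ or $\bar w$. Then $\Gamma\ge\lambda\delta kH/192=8\varepsilon$, and

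$$\Big|\Phi_z(\bar w)-\frac H2-\Gamma\langle\bar w,\theta_z\rangle\Big|\le\frac{\lambda\delta kH}{12000}\le\frac\Gamma{16}.$$

**(c) A good policy reveals $\theta$.** Let $\hat w_z$ be the mean of $\bar w$ under $\hat\pi$ from $x^z$. It is a function of $\hat\pi$ alone, because the first $h$ transitions are known. Let $\hat w=(\hat w_z)_z$. By (a) and (b),

$$\mathbb E_{x\sim\sigma}[V^*(x)-V^{\hat\pi}(x)]\ge\Gamma\Big(\frac78-\langle\hat w,\theta\rangle\Big).$$

So (1) implies $\langle\hat w,\theta\rangle\ge3/4$. Apply Lemma 3 with $|\mathcal I|=2^hA'Gd\ge cSAD$. Since $\lambda^2k^2\ge c\kappa m$, the theorem follows. ∎

### A.3 Proof of Theorem 3

Use Section 6.2 with $\delta=6144\,\varepsilon/H\le1/2$. Fix a target $z=(s,a)$. Write $(g,-w_g)$ for the state to which register $g$ is sent at time zero. This choice precedes every random transition.

At any time, the total reward $mR$ is at most

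$$k+\#\{\text{probes at the source}\}+\#\{\text{occupied demand states}\}-\#\{\text{probes at the source not playing }\mathsf{run}(a)\}.$$

Indeed, a probe that plays another run action takes one of the $k$ units of capacity that the entities at marker $a$ need. A probe that plays no run action forfeits its own reward. The bound is attained, feasibly, by holding all the marker entities, playing $\mathsf{run}(a)$ at the source and serving each occupied demand state once.

Couple the signs as in A.2(a). One changed sign adds at most one occupied demand state. An off-target step at time $t$ therefore gains at most $\gamma^t(\delta/H)(H/m)$ in expectation, while it costs $\gamma^t/m$. So, given $w$, staying on target is optimal.

The resulting value is, up to a term independent of $w$,

$$\frac1m\sum_{t\ge1}\gamma^t\sum_{g=1}^k\psi\Big(\frac{q_t(1+\delta w_g\theta_z(g))}{2k}\Big),\qquad\psi(u)=1-(1-u)^k,\quad q_t=1-\gamma^{t-1}.$$

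Here the $g$th summand is the probability that some probe occupies $(g,w_g)$.

Since $w_g\theta_z(g)\in\{\pm1\}$, this value is affine in $\langle w,\theta_z\rangle$. On $[0,3/(4k)]$ we have $\psi'\ge k/4$, so its slope $\Gamma$ satisfies

$$\Gamma\ge\frac km\cdot\frac\delta8\sum_{t\ge1}\gamma^tq_t\ge\frac1{16}\cdot\frac\delta8\cdot\frac H6=8\varepsilon.$$

Let $\hat w_z$ be the mean of $w$ under $\hat\pi$ from $x^z$. The left side of (1) is at least $\Gamma(1-\langle\hat w,\theta\rangle)$, so (1) implies $\langle\hat w,\theta\rangle\ge7/8$. Lemma 3, with $|\mathcal I|=S'A'k\ge cmSA$, completes the proof. ∎

### A.4 Proof of Lemma 1

By scaling, assume $\operatorname{sp}(V)\le1$. We use Bernstein's inequality [3] in the following form. Suppose that a variable takes values in an interval of length one and has standard deviation $v$. Then the average of $q$ independent copies satisfies

$$\Pr\big(|\text{average}-\text{mean}|>\eta v+\eta^2\big)\le2e^{-q\eta^2/2}.\tag{4}$$

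**The general class.** Query each $(i,s,a)$ a total of $q=\lceil C(m\log S+\log(1/\alpha))/\eta^2\rceil$ times. For each joint pair $(x,a)$, this gives $q$ independent draws from $P(\cdot\mid x,a)$. Average $V$ over them, and apply (4) with a union bound over the at most $(SA)^m\le S^{2m}$ joint pairs.

In the two remaining cases, query each pair $(s,a)$ a total of $n_0=\lceil Cm(D_{\rm inv}+\log(1/\alpha))/\eta^2\rceil$ times.

**The invariant class with $m\ge S$.** Let $\hat p$ be the empirical kernel, let $\hat P$ be its $m$-fold product, and put $W=\hat PV$.

Agrawal [1] proves that the empirical law of $n_0$ independent draws from a law $p$ on $S$ points satisfies

$$\mathbb E\,e^{u\,\mathrm{KL}(\hat p\|p)}\le(1-u/n_0)^{-(S-1)}\qquad(0\le u<n_0).$$

Take $u=n_0/2$. Except with probability $SA\,2^Se^{-n_0\eta^2/(8m)}\le\alpha$, all $SA$ divergences are at most $\eta^2/(4m)$. On that event, at every joint pair,

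$$\sum_y\big(\sqrt{\hat P(y)}-\sqrt{P(y)}\big)^2\le\mathrm{KL}(\hat P\|P)\le\eta^2/4.$$

Write $\hat P-P=(\sqrt{\hat P}-\sqrt P)^2+2\sqrt P(\sqrt{\hat P}-\sqrt P)$ and sum against $V-PV$. The Cauchy–Schwarz inequality gives $|W-PV|\le\eta^2/4+\eta\operatorname{sd}(V)$.

**The invariant class with $m<S$.** Here $D=m\log(2+S/m)$. We use the elementary bounds

$$\sqrt m\log S\le2D,\qquad\log\binom{S+m}m\le2D.\tag{5}$$

We define $W$ at one representative of each permutation orbit of joint pairs, and extend it by symmetry.

Given $(x,a)$, call an entity *heavy* if more than $\sqrt m$ entities have its state–action pair, and *light* otherwise. Write $P(\cdot\mid x,a)=\mu\otimes\nu$ for the laws of the heavy and light next states.

Use the samples in a fixed order, without reuse. This gives $\lfloor n_0/m\rfloor$ independent draws from $\mu$ and $\lfloor n_0/\sqrt m\rfloor$ from $\nu$. Their empirical laws $\hat\mu$ and $\hat\nu$ are independent, because they use different state–action pairs. Put $W=(\hat\mu\otimes\hat\nu)V$ and $\eta'=\eta/3$.

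For a vector $y$ of light next states, let $e(y)=(\hat\mu-\mu)V(\cdot,y)$. By the symmetry of $V$, this random variable is specified by the multiset $y$ and by the heavy pairs with their multiplicities. There are at most $\binom{S+m}m(SAm+1)^{\sqrt m}$ such specifications, which is $e^{O(D)}$ by (5). So by (4), with probability at least $1-\alpha/2$, all of them satisfy

$$|e(y)|\le\eta'\operatorname{sd}_\mu V(\cdot,y)+\eta'^2.$$

The law of total variance then gives $\|e\|_{L_2(\nu)}\le\eta'\operatorname{sd}(V)+\eta'^2$.

Next let $f(y)=\hat\mu V(\cdot,y)$. Its range has length at most one, and $\operatorname{sd}_\nu f\le\operatorname{sd}(V)+\|e\|_{L_2(\nu)}$. For each joint pair, apply (4) conditionally on $\hat\mu$. The first bound in (5) permits a union bound over all $S^{2m}$ joint pairs. So, with probability at least $1-\alpha/2$, we have $|(\hat\nu-\nu)f|\le\eta'\operatorname{sd}_\nu f+\eta'^2$ everywhere.

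On both events,

$$|W-PV|\le|\nu e|+|(\hat\nu-\nu)f|\le3\big(\eta'\operatorname{sd}(V)+\eta'^2\big)\le\eta\operatorname{sd}(V)+\eta^2.\qquad∎$$

### A.5 Proof of Lemma 2

We begin with a general inequality. Suppose that $0\le u\le b$, and that $u(x)\le f(x,a)+\gamma Pu(x,a)$ for all $(x,a)$, where $f\ge0$. Then $u^2-(\gamma Pu)^2\le2bf$, and hence

$$\gamma\operatorname{Var}(u)\le\gamma P(u^2)-(\gamma Pu)^2\le\gamma P(u^2)-u^2+2bf.$$

Take the expected discounted sum along the trajectory. The first two terms telescope to $-u(x)^2\le0$. Since $\gamma\ge1/2$,

$$\mathbb E_x^\pi\sum_t\gamma^t\operatorname{Var}(u)\le4b\,\mathbb E_x^\pi\sum_t\gamma^tf.\tag{6}$$

Let $\mathrm{gap}(x,a)=V^*(x)-R(x,a)-\gamma PV^*(x,a)\ge0$. Its expected discounted sum is $\ell$. Applying (6) with $u=V^*$, $b=H$ and $f=R+\mathrm{gap}$ gives the bound $4H^2$. This proves the lemma when $\kappa=1$.

Now suppose that $\kappa=mL^2$. If changing one coordinate changes $V$ by at most $b$, then it changes the Bellman update of $V$ by at most $L+\gamma b$. To see this, use the same joint action at both states and couple the transitions of the other entities identically. By value iteration, changing one coordinate changes $V^*$ by at most $HL$.

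Let $x^{i\to s}$ be $x$ with coordinate $i$ replaced by $s$, and define

$$\phi_i(x)=\min_sV^*(x^{i\to s}),\qquad u_i=V^*-\phi_i\in[0,HL].$$

The function $\phi_i$ does not depend on coordinate $i$. Every $a\in\mathcal A$ is feasible at $x^{i\to s}$, so

$$V^*(x^{i\to s})\ge R(x^{i\to s},a)+\gamma PV^*(x^{i\to s},a)\ge R(x,a)-L+\gamma P\phi_i(x,a).$$

Minimize over $s$ and subtract from $V^*=R+\mathrm{gap}+\gamma PV^*$. This gives

$$u_i\le L+\mathrm{gap}+\gamma Pu_i.$$

By (6), the expected discounted sum of $\operatorname{Var}(u_i)$ is at most $4HL(HL+\ell)$.

Finally, the coordinates of the next state are independent. Let $\operatorname{Var}_i$ denote the variance in coordinate $i$ given the others. The Efron–Stein inequality [3] gives

$$\operatorname{Var}(V^*)\le\sum_i\mathbb E\operatorname{Var}_i(V^*)=\sum_i\mathbb E\operatorname{Var}_i(u_i)\le\sum_i\operatorname{Var}(u_i).$$

Summing over $i$ gives the bound $4mL^2H(H+\ell/L)$. ∎

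### A.6 Proof of Theorem 2

The argument of each call to $\mathsf{Est}$ is fixed before its samples are drawn, and the failure probabilities sum to at most $1/4$. Assume that every call succeeds. All norms below are supremum norms.

Consider an epoch that begins with $\|\bar V-V^*\|\le\Delta$, as the first one does. We show that its value estimate and its periodic policy both have error at most $\Delta/2$. This suffices, since $\Delta/2\le\varepsilon$ in the last epoch.

**(a) A perturbed MDP.** Put $\xi=\gamma(W-P\bar V)$. A tilde will refer to the MDP with kernel $P$ and reward $R+\xi$. By Lemma 1,

$$|\xi|\le\eta\operatorname{sd}(V^*)+\eta\Delta+\eta^2H.$$

Fix $\pi$ and $x$, and let $\ell=V^*(x)-V^\pi(x)$. Lemma 2 and the Cauchy–Schwarz inequality give

$$|\tilde V^\pi(x)-V^\pi(x)|\le2\eta\sqrt{\kappa H^3}+2\eta H\sqrt{\kappa\ell/L}+\eta H\Delta+\eta^2H^2\le\frac\ell2+\frac\Delta{100}.$$

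The last step uses $2\eta H\sqrt{\kappa\ell/L}\le\ell/2+2\eta^2H^2\kappa/L$, the choice of $\eta$, and $\kappa\ge L$.

Thus every policy has $\tilde V^\pi(x)\le V^*(x)-\ell/2+\Delta/100$. An optimal policy of the true MDP has $\tilde V^\pi\ge V^*-\Delta/100$. It follows that

$$\|\tilde V^*-V^*\|\le\frac\Delta{100},\qquad V^*-V^\pi\le2(\tilde V^*-\tilde V^\pi)+\frac\Delta{25}\quad\text{for every }\pi.\tag{7}$$

**(b) The inner loop.** We claim that

$$\|V_t-\tilde V^*\|\le1.01\,\gamma^t\Delta+\Delta/100.$$

This holds at $t=0$, since $\|V_0-\tilde V^*\|\le1.01\Delta$ by (7). If it holds at $t-1$, then $\|V_{t-1}-\bar V\|\le3\Delta$, and Lemma 1 gives

$$\|Q_t-(R+\xi+\gamma PV_{t-1})\|\le\frac{9\Delta}{900H}=\frac\Delta{100H}.\tag{8}$$

The perturbed Bellman operator is a $\gamma$-contraction, so the claim holds at $t$.

Since $\gamma^K\le e^{-5}$, we obtain $\|V_K-\tilde V^*\|\le\Delta/50$. Hence $\|V_K-V^*\|\le\Delta/2$, and clipping does not increase this error.

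**(c) The policy.** Let $\hat\pi$ be the periodic policy of this epoch, and let $\mathcal F=\tilde{\mathcal T}^{\pi_K}\cdots\tilde{\mathcal T}^{\pi_1}$ be the composition of its perturbed Bellman operators. This is a $\gamma^K$-contraction with fixed point $\tilde V^{\hat\pi}$.

By (8), $\|\tilde{\mathcal T}^{\pi_t}V_{t-1}-V_t\|\le\Delta/(100H)$ for each $t$, so $\|\mathcal FV_0-V_K\|\le\Delta/100$. Therefore

$$\|\mathcal F\tilde V^*-\tilde V^*\|\le1.01\,\gamma^K\Delta+\frac\Delta{100}+\frac\Delta{50}\le\frac\Delta{25}.$$

Dividing by $1-\gamma^K$ gives $\|\tilde V^{\hat\pi}-\tilde V^*\|\le\Delta/20$. By (7), $\|V^*-V^{\hat\pi}\|\le\Delta/2$.

**(d) The number of queries.** In epoch $j$ we have $\Delta\ge2^{J-j}\varepsilon$. By Lemma 1, the calls in step 2 cost at most

$$C\,SA\,m\sum_{j=1}^J(D+J-j+1)\left(\frac{\kappa H^3}{4^{J-j}\varepsilon^2}+\frac{\kappa H^2}{2^{J-j}L\varepsilon}+H^2\right).$$

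The calls in step 3 cost at most $C\,SA\,m\,JKH^2(D+\log(8JK))$. Since $\varepsilon\le1$ and $H\ge2$, both $J$ and $\log(8JK)$ are $O(\log(H/\varepsilon))$. Also $D\ge\log2$. Summing gives the stated bound. ∎

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66(10), 2020.

[2] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] D. Cai, S. H. Lim and L. Wynter. Efficient reinforcement learning in resource allocation problems through permutation invariant multi-task learning. arXiv:2102.09361, 2021.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

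[6] C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.

[7] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

[8] C. Lu, L. Shi, Z. Chen, C. Wu and A. Wierman. Overcoming the curse of dimensionality in reinforcement learning through approximate factorization. *ICML*, 2025.

[9] R. Mazouz, H. Zhao, C. Hillar and C. Shewmake. Sample complexity of equivariant reinforcement learning. arXiv:2609.36421, 2026.

[10] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.

[11] A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

[12] B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269, 2023.

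[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[15] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
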